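# Prediction Inference for U-learning with Out-of-Bag Tuning: With Applications to Early Stopping and the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-learning trains a learner on many subsamples, tunes each fit on the observations left out, averages the fits, and estimates the variance by the infinitesimal jackknife. Existing theory omits the tuning step. We determine its effect. In smooth parametric models, with an arbitrary training algorithm, every root-$n$ limit of the ensemble is the sum of a Gaussian training term and the gradient of a convex function of the score. The infinitesimal jackknife sees only the first term. Early stopping halves the reported standard error in one direction, and for the Lasso under the null the coverage tends to zero. We give a correction that needs no refitting and is consistent for every regular ensemble, even when each fit is chosen discontinuously. For learners of any dimension, including deep networks, a sharp bound shows when tuning can be ignored.

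## 1. Introduction

A prediction such as a patient's methylation age is hard to interpret without a standard error. The U-learning procedure of Fei and Li [6] supplies one by subsampling. Each learner is trained on $r$ of the $n$ observations, and the variance of the average is estimated by the infinitesimal jackknife (IJ) [4, 22]. In their general scheme, and in their algorithm for neural networks, the other $n-r$ observations serve as a validation set. Out-of-bag early stopping of this kind has long been used for network ensembles [7].

The theory of subsampled ensembles rests on U-statistics. It includes asymptotic normality [14, 16, 22], consistency of the IJ and the jackknife [9, 17, 22], and applications to deep regression [6, 11]. For a complete U-statistic the IJ of [6] equals the jackknife, so it is conservative in expectation [5].

All of this requires each fit to depend only on its own subsample and a random seed. A fit tuned on the complement depends on all $n$ observations. Averages of such fits are known as aggregated hold-out, for which oracle inequalities are available [12], but we know of no distribution theory. Results on cross-validation [1, 15] concern estimates of the risk. There, the usual variance estimator keeps the validation influence and misses the training influence [15]. We find the opposite omission for tuned predictions.

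A simple case shows that the issue is real. Estimate the mean of positive responses by gradient flow from zero, stopped on the out-of-bag sample. The path for a subsample $S$ is $[0,\bar y_S]$, so the tuned fit is $\min(\bar y_S,\bar y_{S^c})$. When $r=n/2$, exchanging $S$ and $S^c$ leaves this fit unchanged. The IJ over all subsamples is then exactly zero, although the ensemble moves one for one with a shift of the responses.

One might expect the problem to vanish when $r/n\to0$, because validation then uses far more data than training. It does not. Averaging reduces the training noise to order $n^{-1/2}$, while the validation noise is already of that order and is shared by all fits. Our results are as follows: i) we characterize when a tuned ensemble has a root-$n$ limit, and identify all such limits and the limit of the IJ; ii) we give a consistent correction that only reselects among stored candidates; iii) we compute the error of the IJ for early stopping and the Lasso; iv) for arbitrary learners, we bound the effect of tuning by the optimism of the validation error.

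Section 2 describes the procedure and the correction. Section 3 states the theoretical properties, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. U-learning with Out-of-Bag Tuning

Let $Z_i=(y_i,\mathbf x_i)$, $i=1,\dots,n$, be i.i.d. observations from $y=f_0(\mathbf x)+\varepsilon$, and let $\mathbf x_*$ be a test point. For a loss $\ell$, write $R(f)=\mathrm E\,\ell(f,Z)$. Let $P_V$ denote the average over the observations indexed by $V$.

Draw independent uniform subsets $S_1,\dots,S_B$ of size $r$ and i.i.d. seeds $\omega_b$. Put $V_b=S_b^c$ and $J_{bi}=1\{i\in S_b\}$. Training on $S_b$ with seed $\omega_b$ returns a set $\mathcal C_b$ of candidates, such as the checkpoints of an optimizer or a regularization path. All choices below are measurable and do not depend on the order of the observations. The tuned fits and the ensemble prediction are
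$$
\hat f_b\in\operatorname*{argmin}_{f\in\mathcal C_b}P_{V_b}\ell(f),\qquad \hat y_*=\frac1B\sum_{b=1}^B\hat f_b(\mathbf x_*).
$$
With $\bar J_i=B^{-1}\sum_bJ_{bi}$, the IJ estimator is
$$
\hat\sigma_*^2=\frac{n-1}{n}\sum_{i=1}^n\hat c_i^2,\qquad 
\hat c_i=\frac{n}{n-r}\,\frac1B\sum_{b=1}^B(J_{bi}-\bar J_i)\{\hat f_b(\mathbf x_*)-\hat y_*\}.
$$

Let $f_b^\circ$ minimize the true risk $R$ over $\mathcal C_b$. The average of these oracle-tuned fits is an incomplete U-statistic. In line with [14], our target is the center of the ensemble,
$$
m_r=\mathrm E f_b^\circ(\mathbf x_*).
$$
We indicate when $m_r$ can be replaced by $f_0(\mathbf x_*)$.

### 2.1. Recovering the validation influence

We need the effect of each validation observation on the prediction. Consider
$$
\min_{f\in\mathcal C_b}\{P_{V_b}\ell(f)+w\,\ell(f,Z_i)-t f(\mathbf x_*)\}.
$$
If this value were smooth in $(w,t)$, its mixed derivatives would agree. The effect of $Z_i$ on the prediction would then equal the decrease in the loss at $Z_i$ when larger predictions are rewarded. One perturbation would thus reveal all $n$ effects.

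This device has been used to differentiate through optimizers [3, 13], and in the implicit delta method [10], which refits the model. Here it is applied to the selection step alone. A single selection need not be smooth, but we show that the average over subsamples recovers the right derivative.

> **Algorithm 1. Corrected U-learning inference**
>
> *Input:* the candidates' out-of-bag losses, their predictions at $\mathbf x_*$, and a constant $\tau>0$.
>
> 1. For each $b$, select $\hat f_b^{\pm}\in\operatorname{argmin}_{f\in\mathcal C_b}\{P_{V_b}\ell(f)\mp\tau f(\mathbf x_*)/\sqrt n\}$.
> 2. For each $i$, compute
> $$\hat v_i=\Big(\frac n{n-r}\Big)^2\frac1{2\tau\sqrt n\,B}\sum_{b:\,i\in V_b}\{\ell(\hat f_b^-,Z_i)-\ell(\hat f_b^+,Z_i)\}.$$
> 3. Set $\tilde\sigma_*^2=\sum_i(\hat c_i+\hat v_i)^2$.
>
> *Output:* the interval $\hat y_*\pm z_{1-\alpha/2}\tilde\sigma_*$.

The prediction $\hat y_*$ is unchanged, and no learner is retrained.

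## 3. Theoretical Properties

### 3.1. Parametric models

Suppose the candidates have the form $f_\theta$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$ and $p$ fixed. We identify $\mathcal C_b$ with a nonempty compact subset of $\Theta$. Write $\hat\theta_b$ and $\theta_b^\circ$ for the tuned and oracle-tuned parameters, and $\bar\theta=B^{-1}\sum_b\hat\theta_b$. We use the following conditions.

**(C1)** The loss $\ell(\theta,z)$ is three times continuously differentiable in $\theta$. On $\Theta$, it and these derivatives are bounded by $L(z)$, with $\mathrm EL^4<\infty$. The risk has a unique minimizer $\theta_0$, which is interior, and $\nabla^2R(\theta_0)=I$. The score $s(z)=-\nabla\ell(\theta_0,z)$ has a nonsingular covariance $\Omega$. The map $\theta\mapsto f_\theta(\mathbf x_*)$ is twice continuously differentiable, with gradient $g$ at $\theta_0$.

**(C2)** $r/n\to0$, $r/\sqrt n\to\infty$ and $n/B\to0$.

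**(C3)** $\mathrm E|\theta_b^\circ-\theta_0|^4=O(r^{-2})$.

In (C1), any positive definite Hessian can be made the identity by a linear change of parameter. Condition (C2) covers the choices $r=n^{0.8},n^{0.9},n^{0.95}$ of [6]. Condition (C3) says that some candidate attains the parametric rate. The algorithm is otherwise arbitrary and may change with $n$. Its candidate set may be discrete or nonconvex.

Two quantities govern the ensemble. The first is the training influence
$$
h_r(z)=r\{\mathrm E(\theta_b^\circ\mid Z_1=z,\ 1\in S_b)-\mathrm E\theta_b^\circ\}.
$$
The second is the gain from reselecting after a small tilt of the risk:
$$
\psi_b(a)=\max_{\theta\in\mathcal C_b}\big[\sqrt n\,a^{\mathrm T}(\theta-\theta_b^\circ)-n\{R(\theta)-R(\theta_b^\circ)\}\big],\qquad\Psi_n(a)=\mathrm E\psi_b(a).\tag{1}
$$
The functions $\psi_b$ and $\Psi_n$ are convex and nonnegative, and vanish at zero. Let $W_n=n^{-1/2}\sum_is(Z_i)$ and $\sigma_{\rm tr}^2=\mathrm E\{g^{\mathrm T}h_r(Z)\}^2$.

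**Theorem 3.1.** *Assume (C1)–(C3).*

*i) The sequence $\sqrt n(\bar\theta-c_n)$ is tight for some nonrandom $c_n$ if and only if $\Psi_n(a)$ is bounded in $n$ for every $a$. In that case, every subsequence has a further subsequence along which $\Psi_n$ converges pointwise to a finite convex function.*

*ii) If $\Psi_n\to\Psi$ pointwise and $\Psi$ is finite, then*
$$
\sqrt n(\bar\theta-\mathrm E\theta_b^\circ)=\frac1{\sqrt n}\sum_{i=1}^nh_r(Z_i)+\nabla\Psi(W_n)+o_p(1),\tag{2}
$$
*where $\nabla\Psi$ is any measurable choice of subgradient. Moreover, $\hat y_*-m_r=g^{\mathrm T}(\bar\theta-\mathrm E\theta_b^\circ)+o_p(n^{-1/2})$.*

*iii) Under the assumption in ii), $n\hat\sigma_*^2=\sigma_{\rm tr}^2+o_p(1)$.*

The IJ therefore omits the term $\nabla\Psi(W_n)$, together with its covariance with the training term. The omitted term need not be Gaussian. For a nonrandom grid $\theta_0+n^{-1/2}\mathbb Z^p$ of candidates, it is $W_n$ rounded to the nearest integer vector. It is linear in $W_n$ under the following condition.

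**(Q)** $\Psi_n(a)\to a^{\mathrm T}Aa/2$ for all $a$, where $A$ is symmetric and positive semidefinite.

Under (Q), put $\sigma_{\rm tot}^2=\mathrm E\{g^{\mathrm T}h_r(Z)+g^{\mathrm T}As(Z)\}^2$.

**Theorem 3.2.** *Assume (C1)–(C3), (Q) and $\liminf\sigma_{\rm tot}>0$. Then, for every fixed $\tau>0$,*
$$
\frac{\sqrt n(\hat y_*-m_r)}{\sigma_{\rm tot}}\xrightarrow{d}N(0,1),\qquad\frac{n\tilde\sigma_*^2}{\sigma_{\rm tot}^2}\xrightarrow{p}1 .
$$
*The interval of Algorithm 1 covers $m_r$ with probability tending to $1-\alpha$. The IJ interval $\hat y_*\pm z_{1-\alpha/2}\hat\sigma_*$ covers it with probability*
$$
\Pr\{|N(0,1)|\le z_{1-\alpha/2}\,\sigma_{\rm tr}/\sigma_{\rm tot}\}+o(1).
$$

Condition (Q) holds along subsequences whenever the ensemble is regular in the usual sense [20, Chapter 8]. For $a\in\mathbb R^p$, consider local alternatives with log-likelihood ratio
$$
a^{\mathrm T}\Omega^{-1}W_n-a^{\mathrm T}\Omega^{-1}a/2+o_p(1).
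$$
In a correctly specified regression with squared loss and Gaussian errors, these are the parameters $\theta_0+a/\sqrt n$. Call the ensemble *regular* if, for some nonrandom $c_n$, the vector $\sqrt n(\bar\theta-c_n)-a$ has the same limit law under all these alternatives. The constants $c_n$ allow for bias.

**Theorem 3.3.** *Assume (C1)–(C3), and suppose the ensemble is regular. Every subsequence has a further subsequence along which (Q) holds and, for some positive semidefinite $\Xi$,*
$$
\sigma_{\rm tot}^2\to g^{\mathrm T}(\Omega+\Xi)g,\qquad
\sigma_{\rm tr}^2\to g^{\mathrm T}\{(I-A)\Omega(I-A)+\Xi\}g .
$$
*If $g\ne0$, then $(\hat y_*-m_r)/\tilde\sigma_*\xrightarrow{d}N(0,1)$ along the whole sequence.*

*Remark:* For a regular ensemble, successful tuning forces the IJ to be too small. In a correctly specified regression with $\ell=(y-f)^2/2$, the matrix $gg^{\mathrm T}$ averages to $I$ over test points. The average of $\sigma_{\rm tr}^2$ is then $\mathrm E|h_r|^2\le r\,\mathrm E|\theta_b^\circ-\theta_0|^2$. The average of $\sigma_{\rm tot}^2$ is at least $\operatorname{tr}\Omega-o(1)$. Now $\operatorname{tr}\Omega/r$ is the asymptotic mean squared error of untuned least squares. If tuning lowers that error by 30%, the limit of the IJ understates the average variance by at least 30%.

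### 3.2. Arbitrary learners

We now allow any dimension and any learner, including deep networks with $M$ stored checkpoints. Take $\ell(f,Z)=\{y-f(\mathbf x)\}^2/2$.

**(D1)** The error is independent of $\mathbf x$, with mean zero and variance $\sigma^2>0$. The response and all candidates are bounded in absolute value by $F$, and $|\mathcal C_b|\le M$.

**(D2)** $r\le\min(n^\gamma,n/2)$ for some $\gamma<1$, and $n-r$ is even.

Let $f'$ be the candidate selected on a random half $V'$ of $V_b$. Define
$$
\mathrm{df}=n\,\mathrm E\{R(f')-P_{V'}\ell(f')\}.
$$
This is a hold-out version of the excess optimism in [19]. Evaluating $f'$ on the other half of $V_b$ gives an unbiased estimate of it. Let $\hat y_*^\circ$ and $\hat\sigma_*^\circ$ be the prediction and IJ standard error computed from the oracle-tuned fits.

**Theorem 3.4.** *Assume (D1) and (D2), and draw $\mathbf x_*$ independently from the covariate distribution. There is a constant $C=C(F,\sigma,\gamma)$ such that*
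$$
\mathrm E\big(|\hat y_*-\hat y_*^\circ|+|\hat\sigma_*-\hat\sigma_*^\circ|\big)\le C\left\{\frac{\mathrm{df}+\sqrt{\log(2M)}}{\sqrt n}+\frac rB\right\}.\tag{3}
$$

Suppose the standard error of $\hat y_*^\circ$ is of larger order than the right side of (3), as it can be in nonparametric problems. By Markov's inequality, any valid normal approximation and IJ consistency result for the U-statistic $\hat y_*^\circ$ then carries over to $\hat y_*$, outside a vanishing fraction of test points.

*Remark:* The term $\mathrm{df}/\sqrt n$ cannot be reduced. Take $f_0=0$ and the two constant candidates $\pm\Delta$, with $n^{-1/2}\le\Delta\le F$. Then $\mathrm{df}=n\Delta\,\mathrm E|\bar y_{V'}|\asymp\Delta\sqrt n$. Each fit has the sign of the full-sample mean with probability tending to one. Hence $\hat y_*/\Delta$ converges to a random sign, whereas $\hat y_*^\circ$ is constant under a fixed tie-breaking rule.

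## 4. Examples

Consider $y=\mathbf x\beta^0+\varepsilon$, with $p$ fixed, no separate intercept, and $\Sigma=\mathrm E\,\mathbf x^{\mathrm T}\mathbf x$ nonsingular. The error is independent of $\mathbf x$, with mean zero and variance $\sigma^2>0$. Both have moments of all orders. Take $\ell=(y-\mathbf x\beta)^2/2$, $r=\lfloor n^\gamma\rfloor$ with $2/3<\gamma<1$, and $n/B\to0$.

We use the parameter $\theta=\Sigma^{1/2}\beta$, so that $\Omega=\sigma^2I$ and $g=\Sigma^{-1/2}\mathbf x_*^{\mathrm T}$. Let $\Theta$ be a ball with $0$ and $\theta_0$ in its interior. Candidates outside $\Theta$ are discarded, and $0$ is returned if none remains. Throughout, $\xi\sim N(0,\sigma^2I)$.

The Appendix shows that each example satisfies (C3), (Q) and $\mathrm E|h_r-Ts|^2\to0$, with the stated symmetric matrices $A$ and $T$. The ratio of the IJ standard error to the true asymptotic one thus converges to $|Tg|/|(T+A)g|$.

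**Example 1 (Early stopping).** The candidates are the gradient flow path started at zero, for times $0\le t\le\infty$. Assume that $\beta^0$ has a nonzero projection on the eigenspace of the smallest eigenvalue of $\Sigma$. Let $\mathbf w$ be that projection, scaled to unit length. Then
$$
A=\tfrac12\mathbf w\mathbf w^{\mathrm T},\qquad T=I-A .
$$
The ensemble has the asymptotic variance of full-sample least squares. At $\mathbf x_*=\mathbf w^{\mathrm T}$, the IJ standard error is asymptotically half the true one, and the 95% IJ interval covers $m_r$ with limiting probability $0.673$.

Tuning also creates a bias, since $\sqrt r\{m_r-f_0(\mathbf x_*)\}\to-\sigma g^{\mathrm T}\mathbf w/\sqrt{2\pi}$. Unless $g^{\mathrm T}\mathbf w=0$, this bias is of larger order than the standard error.

**Example 2 (Lasso).** Let $\Sigma=I$, and let the candidates be the Lasso fits for all constraints $\|\beta\|_1\le K$, $K\ge0$. This applies the general scheme of [6] to the Lasso; the Lasso algorithm in [6] holds $K$ fixed. For $\lambda\ge0$ define
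$$
k_\lambda(\xi)_j=\begin{cases}\xi_j-\lambda\operatorname{sign}(\beta_j^0),&\beta_j^0\ne0,\\ \operatorname{sign}(\xi_j)(|\xi_j|-\lambda)_+,&\beta_j^0=0.\end{cases}
$$

Suppose first that $\beta^0$ has $s_0\ge1$ nonzero entries, and let $\lambda^\circ$ minimize $|k_\lambda(\xi)|$. Let $\zeta$ be the selected sign vector: $\zeta_j=\operatorname{sign}(\beta_j^0)$ if $\beta_j^0\neq0$, and $\zeta_j=\operatorname{sign}k_{\lambda^\circ}(\xi)_j$ otherwise. Then
$$
A=\mathrm E\Big[\frac{\zeta\zeta^{\mathrm T}}{|\zeta|^2}1\{\lambda^\circ>0\}\Big],\qquad T=\mathrm E\operatorname{diag}(\zeta_j^2)-A .
$$
At $\mathbf x_*=\operatorname{sign}(\beta^0)^{\mathrm T}$, sign symmetry of the null coordinates gives the ratio of standard errors
$$
1-\mathrm E\big[s_0|\zeta|^{-2}1\{\lambda^\circ>0\}\big].
$$
This is the false discovery rate of the limiting tuned Lasso, with an unpenalized fit counted as wholly false. The better the Lasso selects, the more the IJ understates its error.

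If $\beta^0=0$, then $A=I/(2p)$, $T=0$ and $m_r=f_0(\mathbf x_*)$. At every $\mathbf x_*\ne0$, the IJ interval covers the true value with probability tending to zero. For Algorithm 1 this probability tends to $1-\alpha$.

**Example 3 (Checkpoints scattered around the optimum).** Let the candidates be the subsample least squares estimate of $\theta$ plus $r^{-1/2}\mathcal D$, where $\mathcal D=-\mathcal D$ is a finite set. With $\Pi_{\mathcal D}$ the nearest-point map,
$$
A=\sigma^{-2}\mathrm E\{\Pi_{\mathcal D}(\xi)\xi^{\mathrm T}\},\qquad T=I-A,\qquad m_r=f_0(\mathbf x_*)+o(n^{-1/2}).
$$
The ensemble is asymptotically equivalent to full-sample least squares. For $\mathcal D=\{\pm\sigma\sqrt{\pi/2}\}^p$ we have $T=0$, so the IJ coverage tends to zero for every $\beta^0$ and every $\mathbf x_*\neq0$. Each selection here is a step function of the validation losses, yet Algorithm 1 is asymptotically exact.

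## 5. Conclusions

Out-of-bag tuning adds a first-order term to a subsampled ensemble, and the IJ omits it. In parametric models, two extra selections per subsample recover this term for every regular ensemble. For general learners, the term is negligible when the standard error dominates the bound (3).

The results have several limits. Consistency of the correction is proved only in fixed dimension with a nonsingular Hessian, so overparametrized networks are covered by Theorem 3.4 alone. The theory assumes $r/n\to0$, and we have not studied finite-sample performance numerically. Finally, the correction concerns the variance and does not remove the tuning bias seen in Example 1.

## Appendix

Write $\rho=r/n$ and $\delta=\sqrt\rho$. A bar denotes an average over $b$, $\|\cdot\|_q$ is the $L^q$ norm, and $\mathrm E_*$ is expectation given the data and the test point. Let $u_b$ be a function of the data, $S_b$ and $\omega_b$. We write $\mathbf C(u)=\mathrm{Cov}_*(\mathbf J_b,u_b)\in\mathbb R^n$, and $\hat{\mathbf C}(u)$ for the sample covariance over $b$ with divisor $B$.

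### Proofs of Theorems 3.1–3.3

We first collect standard facts about subsampling.

**Lemma A.1.** *Let $\rho\le1/2$. Let $\chi_b$ be a centered real function of the subsample and the seed, symmetric in the observations. Put $h_\chi(z)=r\,\mathrm E(\chi_b\mid Z_1=z,\,1\in S_b)$.*

*(a) $\mathrm E\bar\chi^2\le(\rho+B^{-1})\mathrm E\chi_b^2$ and $\mathrm E\{\bar\chi-n^{-1}\sum_ih_\chi(Z_i)\}^2\le(\rho^2+B^{-1})\mathrm E\chi_b^2$.*

*(b) $\mathrm Eh_\chi^2\le r\,\mathrm E\chi_b^2$ and $\mathrm Eh_\chi^4\le4r^3\,\mathrm E\chi_b^4$.*

*(c) If $h_\chi=0$, then $\mathrm E|\mathbf C(\chi)|^2\le2\rho^2\mathrm E\chi_b^2$.*

*(d) For any $u_b$, $|\mathbf C(u)|^2\le\rho\,\mathrm E_*u_b^2$ and $\mathrm E_*|\hat{\mathbf C}(u)-\mathbf C(u)|^2\le4r\,\mathrm E_*u_b^2/B$.*

*Proof.* Let $w_k$ be the variance of the order-$k$ Hoeffding component of the seed-averaged kernel. That component contributes $w_k\binom rk/\binom nk\le w_k\rho^k$ to the variance of $U=\mathrm E_*\chi_b$. Adding the Monte Carlo variance gives (a).

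The map $\chi\mapsto\{\mathrm E(\chi\mid Z_i)-\mathrm E\chi\}_{i\le r}$ has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. Riesz–Thorin interpolation gives (b).

Let $U^{-i}$ be the complete U-statistic without $Z_i$. Then $\mathbf C(\chi)_i=(1-\rho)(U-U^{-i})$. Since $U$ is the average of the $U^{-i}$,
$$
\mathrm E(U-U^{-i})^2=\mathrm E(U^{-i})^2-\mathrm EU^2=\sum_kw_k\frac{\binom rk}{\binom nk}\frac k{n-k}.
$$
Part (c) follows from $w_1=0$ and $k\rho^k\le2\rho^2$ for $k\geq 2$.

Finally,
$$
\mathrm{Cov}_*(\mathbf J_b)=\frac{r(n-r)}{n(n-1)}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathrm T}}n\Big)\preceq\rho I,\tag{4}
$$
which gives the first bound in (d). For the second, center $u$ so that $\mathrm E_*u_b=0$. Then $\hat{\mathbf C}(u)=B^{-1}\sum_b(\mathbf J_b-\rho\mathbf 1)u_b-(\bar{\mathbf J}-\rho\mathbf 1)\bar u$. Because $|\mathbf J_b-\rho\mathbf 1|^2\le r$, each of the two terms contributes an error with second moment at most $r\,\mathrm E_*u_b^2/B$. ∎

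*Proof of Theorem 3.1.* There are five steps.

**Step 1. Tuned fits give approximate subgradients.** By (C1) and compactness, $R(\theta)-R(\theta_0)\asymp|\theta-\theta_0|^2$ on $\Theta$. Let $\theta_b(a)$ attain the maximum in (1), with $\theta_b(0)=\theta_b^\circ$. Comparing its objective value with that of $\theta_b^\circ$ gives
$$
|\theta_b(a)-\theta_0|\le C(|\theta_b^\circ-\theta_0|+|a|/\sqrt n).
$$
The vector $\dot\psi_b(a)=\sqrt n\{\theta_b(a)-\theta_b^\circ\}$ is a subgradient of $\psi_b$ at $a$. Put $N_b=\sqrt n|\theta_b^\circ-\theta_0|$, so that $\|N_b\|_4=O(1/\delta)$. Then
$$
|\dot\psi_b(a)|\le C(N_b+|a|),\qquad|\psi_b(a)-\psi_b(a')|\le C(N_b+|a|+|a'|)|a-a'|.\tag{5}
$$
The validation score $W^{(b)}=\sqrt nP_{V_b}s$ satisfies
$$
W^{(b)}-W_n=\frac r{n-r}W_n-\frac{\sqrt n}{n-r}\sum_{i\in S_b}s(Z_i),\qquad\|W^{(b)}-W_n\|_4=O(\delta).\tag{6}
$$

Fix $t\in\mathbb R$ and put $a_b=W^{(b)}+tg$. Let $\hat\theta_b^t$ minimize $P_{V_b}\ell(\theta)-tf_\theta(\mathbf x_*)/\sqrt n$ over $\mathcal C_b$, with $\hat\theta_b^0=\hat\theta_b$. Up to a constant, this criterion is
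$$
R(\theta)-a_b^{\mathrm T}(\theta-\theta_0)/\sqrt n+\mathrm{rem}(\theta),\qquad|\mathrm{rem}(\theta)|\le\Lambda_b|\theta-\theta_0|^2,
$$
where $\Lambda_b=\sup_\Theta\|P_{V_b}\nabla^2\ell-\nabla^2R\|+C|t|/\sqrt n$. The Hessians are Lipschitz in a bounded finite-dimensional parameter, with envelope a multiple of $L$. The uniform entropy moment bound [21, Theorem 2.14.1] therefore gives $\|\Lambda_b\|_4=O(n^{-1/2})$.

Since $\Theta$ is bounded, also $|\mathrm{rem}(\theta)|\le C\Lambda_b|\theta-\theta_0|$. Comparison with $\theta_b^\circ$ yields
$$
|\hat\theta_b^t-\theta_0|\le C(|\theta_b^\circ-\theta_0|+|a_b|/\sqrt n+\Lambda_b),\qquad\|\hat\theta_b^t-\theta_0\|_4=O(r^{-1/2}).\tag{7}
$$
At $a=a_b$, the point $\hat\theta_b^t$ attains the maximum in (1) to within
$$
\epsilon_b=n\Lambda_b\{|\hat\theta_b^t-\theta_0|^2+|\theta_b(a_b)-\theta_0|^2\},\qquad\mathrm E\epsilon_b=O(\sqrt n/r)\to0 .
$$
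With $d_b^t=\sqrt n(\hat\theta_b^t-\theta_b^\circ)$, it follows that
$$
\psi_b(a_b+u)\ge\psi_b(a_b)+u^{\mathrm T}d_b^t-\epsilon_b\qquad\text{for all }u\in\mathbb R^p.\tag{8}
$$

**Step 2. A law of large numbers.** In Steps 2–4, assume $\Psi_n\to\Psi$. For fixed $a$, (5) gives $\|\psi_b(a)\|_4=O(1/\delta)$. By Hölder's inequality,
$$
\mathrm E\psi_b(a)^2\le\Psi_n(a)^{2/3}\{\mathrm E\psi_b(a)^4\}^{1/3}=O(\delta^{-4/3}).
$$
Lemma A.1(a) shows that $\bar\psi(a)$ has variance $O(\delta^{2/3})$, so $\bar\psi(a)\to\Psi(a)$ in probability. For random convex functions, pointwise convergence in probability is uniform on compact sets [18]. We claim that, for fixed $u$,
$$
\frac1B\sum_b\psi_b(W^{(b)}+u)=\Psi(W_n+u)+o_p(1).\tag{9}
$$
This holds with $W_n$ in place of $W^{(b)}$, so it remains to bound the cost of that replacement.

Fix $K$ and $\eta\in(0,1)$, and work on $\{|W_n+u|\le K\}$. Since $\psi_b$ is nonnegative and convex, its Lipschitz constant on the ball of radius $K+1$ is at most the sum of its values on $\{\pm(K+2)\}^p$. That sum has expectation at most some $C_K$. The terms with $|W^{(b)}-W_n|\le\eta$ therefore cost at most $C_K\eta$ in expectation. By (5) and (6), the other terms cost at most
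$$
C\eta^{-1}\,\mathrm E\big[(N_b+|W^{(b)}|+|W_n|+|u|)\,|W^{(b)}-W_n|^2\big]=O(\delta/\eta).
$$
Letting $n\to\infty$, then $\eta\to0$, then $K\to\infty$ proves (9).

**Step 3. Expansion of the ensemble.** Put $w_n=W_n+tg$. Averaging (8) and applying (9) gives, for fixed $u$,
$$
u^{\mathrm T}\bar d^{\,t}\le\Psi(w_n+u)-\Psi(w_n)+o_p(1).
$$
Take $u=\pm\eta\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. Up to $o_p(1)$, both $\bar d^{\,t}_j$ and $\nabla\Psi(w_n)_j$ lie between the left and right difference quotients of $\Psi$ at $w_n$ with step $\eta$. The gap between these quotients is continuous in $w_n$. It tends to zero with $\eta$ wherever $\Psi$ is differentiable, which is almost everywhere. Since $w_n$ has a nonsingular Gaussian limit,
$$
\bar d^{\,t}=\nabla\Psi(W_n+tg)+o_p(1).\tag{10}
$$
Now $\sqrt n(\bar\theta-\mathrm E\theta_b^\circ)=\sqrt n(\bar\theta^\circ-\mathrm E\theta_b^\circ)+\bar d^{\,0}$. By Lemma A.1(a), the first term equals $n^{-1/2}\sum_ih_r(Z_i)+o_p(1)$. This proves (2). By (7) and (C3), linearizing $f_\theta(\mathbf x_*)$ about $\theta_0$ has $L^2$ error $O(1/r)=o(n^{-1/2})$ at both $\hat\theta_b$ and $\theta_b^\circ$. Part ii) follows.

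Also, (8) and $\psi_b\ge0$ give $\pm(d^t_b)_j\le\psi_b(a_b\pm\mathbf e_j)+\epsilon_b$. By (9) and the bound on cubes in Step 2,
$$
d_1^t=O_p(1),\qquad B^{-1}\textstyle\sum_b|d_b^t|=O_p(1).\tag{11}
$$

**Step 4. The limit of the IJ.** Write
$$
\hat f_b(\mathbf x_*)=\text{constant}+\frac1r\sum_{i\in S_b}g^{\mathrm T}h_r(Z_i)+\chi_b+u_b .
$$
Here $\chi_b$ is the remainder after the Hájek projection of $g^{\mathrm T}\theta_b^\circ$, and $u_b$ is $g^{\mathrm T}(\hat\theta_b-\theta_b^\circ)$ plus the linearization error.

By (11), $\sqrt r(\hat\theta_1-\theta_1^\circ)=\delta d_1^0\to0$ in probability. This vector is bounded in $L^4$, so $\mathrm Eu_b^2=o(1/r)$. Lemma A.1(c,d) now gives $\mathrm E|\mathbf C(\chi+u)|^2=o(1/n)$. It also bounds the mean squared Monte Carlo error of the whole covariance vector by $O(1/B)=o(1/n)$. By (4), the linear term contributes $g^{\mathrm T}\{h_r(Z_i)-n^{-1}\sum_jh_r(Z_j)\}/(n-1)$ to $\hat c_i$. Hence
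$$
\frac1n\sum_i\{n\hat c_i-g^{\mathrm T}h_r(Z_i)\}^2=o_p(1).\tag{12}
$$
Lemma A.1(b) gives
$$
\mathrm E|h_r|^2=O(1),\qquad\mathrm E|h_r|^4=O(r)=o(n).\tag{13}
$$
Part iii) follows from Chebyshev's inequality.

**Step 5. Tightness.** A pointwise bounded sequence of convex functions on $\mathbb R^p$ is locally equi-Lipschitz, and so has a convergent subsequence. With (2), this proves the sufficiency and the last statement in i).

Conversely, suppose $\sqrt n(\bar\theta-c_n)$ is tight. By Lemma A.1(a), $\bar d^{\,0}=c_n'+O_p(1)$ for some nonrandom $c_n'$. Taking $t=0$ and $u=-W^{(b)}$ in (8) gives, for fixed $a$,
$$
(d_b^0)^{\mathrm T}W^{(b)}\ge\psi_b(W^{(b)})-\epsilon_b\ge\psi_b(a)+\dot\psi_b(a)^{\mathrm T}(W^{(b)}-a)-\epsilon_b .
$$
The variables $d_b^0$, $\psi_b(a)$ and $\dot\psi_b(a)$ have $L^2$ norm $O(1/\delta)$. By (6), replacing $W^{(b)}$ by $W_n$ costs $O(1)$ in $L^1$. By Lemma A.1(a), the averages of $\psi_b(a)$ and $\dot\psi_b(a)$ are within $O_p(1)$ of their means. Thus
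$$
(c_n')^{\mathrm T}W_n\ge\Psi_n(a)+\{\mathrm E\dot\psi_b(a)\}^{\mathrm T}(W_n-a)-O_p(1).
$$
At $a=0$, the first two terms on the right vanish. Since $W_n\xrightarrow{d}N(0,\Omega)$, this forces $c_n'$ to be bounded. For general $a$, the second term is nonnegative with probability bounded away from zero. Therefore $\Psi_n(a)$ is bounded. ∎

*Proof of Theorem 3.2.* Asymptotic normality follows from (2), (13) and Lyapunov's theorem. For the variance, Taylor's formula gives
$$
\sqrt n\{\ell(\hat\theta_b^{-\tau},Z_i)-\ell(\hat\theta_b^{\tau},Z_i)\}=s(Z_i)^{\mathrm T}(d_b^\tau-d_b^{-\tau})+O\Big(L(Z_i)\sqrt n\sum_\pm|\hat\theta_b^{\pm\tau}-\theta_0|^2\Big).
$$
Average over $b$, and measure errors in the norm $(n^{-1}\sum_ix_i^2)^{1/2}$. By (7), the remainder contributes $O_p(\sqrt n/r)$. By Minkowski's and the Cauchy–Schwarz inequalities, omitting the terms with $i\in S_b$ changes the main term by at most
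$$
\rho^{1/4}\Big\{\frac1n\sum_iL(Z_i)^4\Big\}^{1/4}\frac1B\sum_b|d_b^\tau-d_b^{-\tau}|,
$$
which is $o_p(1)$ by (11). Finally, (10) and (Q) give $\bar d^{\,\tau}-\bar d^{\,-\tau}=2\tau Ag+o_p(1)$. Since $A$ is symmetric,
$$
\frac1n\sum_i\{n\hat v_i-g^{\mathrm T}As(Z_i)\}^2=o_p(1).
$$
Together with (12) and (13), this gives $n\tilde\sigma_*^2=\sigma_{\rm tot}^2+o_p(1)$. The coverage statements follow from Slutsky's theorem and Theorem 3.1 iii). ∎

*Proof of Theorem 3.3.* Write $h_r=T_rs+h_r^\perp$, with $h_r^\perp$ uncorrelated with $s$. Regularity implies tightness. By Theorem 3.1 and (13), we may pass to a subsequence along which
$$
\Psi_n\to\Psi,\qquad T_r\to T,\qquad\mathrm{Cov}(h_r^\perp)\to\Xi,\qquad\sqrt n(\mathrm E\theta_b^\circ-c_n)\to c.
$$
Put $Y(w)=Tw+\nabla\Psi(w)$, which is continuous almost everywhere. By (2) and Le Cam's third lemma, the limit of $\sqrt n(\bar\theta-c_n)-a$ under alternative $a$ is $c+N+Y(W)-a$. Here $W\sim N(a,\Omega)$ and $N\sim N(0,\Xi)$ are independent.

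We now argue as in the characteristic function proof of Hájek's convolution theorem. The limit law does not depend on $a$, and the characteristic function of $N$ has no zeros. For each $u$ there is therefore a constant $\kappa(u)$ such that
$$
\mathrm E_a\exp\{\mathrm iu^{\mathrm T}Y(W)\}=\kappa(u)\,\mathrm E_a\exp(\mathrm iu^{\mathrm T}W)\quad\text{for all }a .
$$
By completeness of the Gaussian location family, $\exp[\mathrm iu^{\mathrm T}\{Y(w)-w\}]$ is almost everywhere constant in $w$. Applying this to all rational $u$ shows that $Y(w)-w$ is almost everywhere constant.

Thus $\Psi$ is quadratic, with Hessian $A=I-T$. Its linear part vanishes because $\Psi\ge0=\Psi(0)$. This proves (Q) and both variance formulas. The last assertion follows by applying Theorem 3.2 along subsequences. ∎

### Proof of Theorem 3.4

Condition on a training sample and its seed, and put $v=n-r$. Let $q_m=\ell(f_m)-\ell(f^\circ)$ be the excess loss of candidate $m$, and let $\hat m$ be the index selected on the full validation set $V$. Since $\mathrm Eq_m\ge0$ and $f^\circ$ does not depend on $V'$,
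$$
\mathrm{df}/n\ge\mathrm E\max_m(-P_{V'}q_m).
$$
Arrange $V$ in pairs $(Z_j,Z_j')$, and form $V'$ by choosing one member of each pair with independent random signs $\nu_j$. The maximum above is nonnegative, and $P_Vq_{\hat m}\le0$. Hence
$$
\max_m(-P_{V'}q_m)\ge\Big[\frac1v\sum_j\nu_j\{q_{\hat m}(Z_j)-q_{\hat m}(Z_j')\}\Big]_+ .
$$
Put $\hat s_m^2=v^{-1}\sum_j\{q_m(Z_j)-q_m(Z_j')\}^2$. The index $\hat m$ does not depend on the signs. Khintchine's inequality therefore gives $\mathrm E\hat s_{\hat m}\le\sqrt{8v}\,\mathrm{df}/n$.

Each $\hat s_m^2$ is an average of $v/2$ independent variables in $[0,8F^4]$, with mean $s_m^2=\operatorname{Var}q_m$. The lower Chernoff bound gives $\Pr(2\hat s_m<s_m)\le\exp\{-vs_m^2/(64F^4)\}$. Consequently,
$$
\Pr\{\max_m(s_m-2\hat s_m)>t\}\le M\exp\{-vt^2/(64F^4)\},\qquad t>0.
$$
Also, $s_m^2\ge\mathrm E\operatorname{Var}(q_m\mid\mathbf x)=\sigma^2\mathrm E\{f_m(\mathbf x)-f^\circ(\mathbf x)\}^2$. For $u_b=\hat f_b(\mathbf x_*)-f_b^\circ(\mathbf x_*)$, we obtain
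$$
\mathrm E|u_b|\le C\{\mathrm{df}+\sqrt{\log(2M)}\}/\sqrt n.\tag{14}
$$
This bounds $\mathrm E|\hat y_*-\hat y_*^\circ|$.

By the triangle inequality, $|\hat\sigma_*-\hat\sigma_*^\circ|\le2|\hat{\mathbf C}(u)|$. Moreover, $|\mathbf C(u)|$ is the supremum of $\mathrm E_*(X_au_b)$ over unit vectors $a\perp\mathbf 1$, where $X_a=\sum_{i\in S_b}a_i$. Exponential moments under sampling without replacement are at most those under sampling with replacement [8, Theorem 4]. For $\lambda\ge0$ this gives
$$
\mathrm E_*e^{\lambda X_a}\le\Big(\frac1n\sum_ie^{\lambda a_i}\Big)^r\le\Big(1+\frac{e^\lambda}n\Big)^r\le\exp(\rho e^\lambda).
$$
Taking $e^\lambda=1/\rho$ yields $\Pr_*(|X_a|>t)\le2e\rho^t$. With $K=1/(1-\gamma)$ we have $\rho^K\le1/n$. Since $|u_b|\le2F$,
$$
|\mathbf C(u)|\le K\,\mathrm E_*|u_b|+2F\sup_a\mathrm E_*(|X_a|-K)_+\le K\,\mathrm E_*|u_b|+C/n .
$$
Finally, Lemma A.1(d) gives
$$
\mathrm E|\hat{\mathbf C}(u)-\mathbf C(u)|\le2(2Fr\,\mathrm E|u_b|/B)^{1/2}\le\mathrm E|u_b|+2Fr/B.
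$$
These bounds and (14) prove (3). ∎

### Proofs for the examples

Put $\mathcal K=\sqrt r(\mathcal C_b-\theta_0)$, $k^\circ=\sqrt r(\theta_b^\circ-\theta_0)$ and $\xi_r=r^{-1/2}\sum_{i\in S_b}s(Z_i)$. For a nonempty closed set $\mathcal L$, define
$$
\varphi(a;\mathcal L)=\max_{k\in\mathcal L}\big(a^{\mathrm T}k-\tfrac12|k|^2\big)=\tfrac12\{|a|^2-\operatorname{dist}^2(a,\mathcal L)\}.
$$
This function is convex. Points of $\mathcal L$ nearest to $a$ are subgradients at $a$, and $\varphi$ is differentiable where the nearest point is unique. The excess risk is now $|\theta-\theta_0|^2/2$, so
$$
\Psi_n(a)=\delta^{-2}\,\mathrm E\{\varphi(\delta a;\mathcal K)-\varphi(0;\mathcal K)-\delta a^{\mathrm T}k^\circ\}.
$$

**Lemma A.2.** *In the setting of Section 4, suppose that closed sets $\mathcal L_r(z)$ and $\mathcal L(z)$, $z\in\mathbb R^p$, satisfy the following.*

*(a) For each $a$, the function $z\mapsto\operatorname{dist}(a,\mathcal L_r(z))$ is 1-Lipschitz and converges to $\operatorname{dist}(a,\mathcal L(z))$. For almost every $z$, the set $\mathcal L(z)$ has a unique point $\chi(z)$ nearest to the origin.*

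*(b) For each $\kappa>0$, outside an event of probability $O(r^{-2})$,*
$$
\sup_{|a|\le1}|\operatorname{dist}(a,\mathcal K)-\operatorname{dist}(a,\mathcal L_r(\xi_r))|\le r^{\kappa-1/2}.
$$

*(c) For some vectors $\mu_r$ and all $a$,*
$$
\delta^{-2}\,\mathrm E\{\varphi(\delta a;\mathcal L_r(\xi))-\varphi(0;\mathcal L_r(\xi))-\delta a^{\mathrm T}\mu_r\}\to a^{\mathrm T}Aa/2.
$$

*Then (C3) and (Q) hold, $\mathrm Ek^\circ=\mu_r+o(\delta)$, and $\mathrm E|h_r-Ts|^2\to0$ with $T=\sigma^{-2}\mathrm E\{\chi(\xi)\xi^{\mathrm T}\}$.*

*Proof.* For $|a|\le1$, we have $\operatorname{dist}(a,\mathcal L_r(z))\le C+|z|$ and $\operatorname{dist}(a,\mathcal K)\le C\sqrt r$. With (b), these bounds give (C3).

For i.i.d. vectors of fixed dimension with finite fourth moment, the central limit theorem holds at rate $r^{-1/2}$ in quadratic Wasserstein distance [2]. We may therefore couple so that $\|\xi_r-\xi\|_2=O(r^{-1/2})$. By (a) and (b),
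$$
\sup_{|a|\le1}|\mathrm E\varphi(a;\mathcal K)-\mathrm E\varphi(a;\mathcal L_r(\xi))|=O(r^{\kappa-1/2}).
$$
This is $o(\delta^2)$ for small $\kappa$, because $\gamma>2/3$. Hence
$$
\Psi_n(a)=a^{\mathrm T}Aa/2+a^{\mathrm T}(\mu_r-\mathrm Ek^\circ)/\delta+o(1).
$$
Nonnegativity at $a=\pm\eta\mathbf e_j$, for arbitrarily small $\eta$, forces $\mu_r-\mathrm Ek^\circ=o(\delta)$. This proves (Q).

Under the coupling, $\varphi(a;\mathcal K)\to\varphi(a;\mathcal L(\xi))$ in probability for $|a|\le1$. The limit is almost surely differentiable at zero. The difference quotient argument of Step 3 gives $k^\circ\to\chi(\xi)$ in probability, and in $L^2$ by (C3).

Consider the map $k\mapsto\sqrt r\{\mathrm E(k\mid Z_1)-\mathrm Ek\}$ on symmetric functions of $Z_1,\dots,Z_r$. It is an $L^2$ contraction by Lemma A.1(b), and it sends $k^\circ$ to $h_r$. For smooth, compactly supported $\chi_1$, Taylor's formula and Gaussian integration by parts show that the image of $\chi_1(\xi_r)$ converges in $L^2$ to $\sigma^{-2}\mathrm E\{\chi_1(\xi)\xi^{\mathrm T}\}s(Z_1)$. Approximating $\chi$ by such functions in Gaussian $L^2$ completes the proof. ∎

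To check (b), fix a small $\kappa>0$ and work on the event
$$
|\xi_r|\le r^\kappa,\qquad\|\hat\Sigma-\Sigma\|\le r^{\kappa-1/2},
$$
where $\hat\Sigma$ is the subsample Gram matrix divided by $r$. Its complement has probability $O(r^{-2})$ by the moment assumptions. On this event, the least squares fit satisfies $\sqrt r\,\Sigma^{1/2}(\hat\beta-\beta^0)=\xi_r+O(r^{2\kappa-1/2})$. In each example, only rescaled candidates of norm $O(r^\kappa)$ affect the distances in (b), and these are not discarded. Since $\kappa$ is arbitrary, an error of $O(r^{3\kappa-1/2})$ suffices.

**Translated sets.** Suppose $\mathcal L_r(z)=z+\mathcal D_r$, with $\operatorname{dist}(\cdot,\mathcal D_r)\to\operatorname{dist}(\cdot,\mathcal D)$ for a nonempty closed set $\mathcal D$. Nearest points are almost everywhere unique, so (a) holds with $\chi(z)=z+\Pi_{\mathcal D}(-z)$. By the symmetry of $\xi$,
$$
\mathrm E\varphi(a;\xi+\mathcal D_r)=\mathrm E\varphi(a+\xi;\mathcal D_r)-p\sigma^2/2 .
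$$
The functions $\varphi(\cdot;\mathcal D_r)$ have uniformly quadratic growth. Their Gaussian convolutions therefore have uniformly bounded third derivatives on the unit ball. At zero, the gradient is $\mu_r=\mathrm E\Pi_{\mathcal D_r}(\xi)$ and the Hessian is $\sigma^{-2}\mathrm E\{\Pi_{\mathcal D_r}(\xi)\xi^{\mathrm T}\}$. Dominated convergence gives (c), with
$$
A=\sigma^{-2}\mathrm E\{\Pi_{\mathcal D}(\xi)\xi^{\mathrm T}\},\qquad T=I-A .
$$

**Example 3.** Take $\mathcal D_r=\mathcal D$. Condition (b) follows from the expansion of $\hat\beta$. Symmetry gives $\mu_r=0$, so $\mathrm E\theta_b^\circ-\theta_0=o(n^{-1/2})$.

**Example 1.** The path is $\beta(t)=\hat\beta-e^{-t\hat\Sigma}\hat\beta$. Let $d_t=-\sqrt r\,\Sigma^{1/2}e^{-t\Sigma}\beta^0$ and $\mathcal D_r=\{d_t:0\le t\le\infty\}$. Let $\lambda_*$ be the smallest eigenvalue of $\Sigma$. By assumption, $|e^{-t\Sigma}\beta^0|\ge ce^{-t\lambda_*}$. Duhamel's formula gives
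$$
|e^{-t\hat\Sigma}\hat\beta-e^{-t\Sigma}\beta^0|\le C(1+t)\,r^{\kappa-1/2}\exp\{-t(\lambda_*-r^{\kappa-1/2})\}.
$$
We use this for $t\le4\log r/\lambda_*$. For larger $t$, both vectors on the left are $O(r^{-2})$. Thus, for all $t$,
$$
|\sqrt r\,\Sigma^{1/2}\{\beta(t)-\beta^0\}-\xi_r-d_t|\le Cr^{2\kappa-1/2}(1+|d_t|),
$$
which proves (b). As $t\to\infty$, the direction of $d_t$ tends to $-\mathbf w$. Hence $\mathcal D_r$ converges to the ray $\{-c\mathbf w:c\ge0\}$, for which $\Pi_{\mathcal D}(\xi)=\min(\mathbf w^{\mathrm T}\xi,0)\mathbf w$. This gives $A=\mathbf w\mathbf w^{\mathrm T}/2$ and $\mu_r\to-\sigma\mathbf w/\sqrt{2\pi}$.

**Example 2.** Take $\mathcal L_r(z)=\mathcal L(z)=\{k_\lambda(z):\lambda\ge0\}$. Each $k_\lambda$ is 1-Lipschitz in $z$. Since $\hat\Sigma$ is nonsingular, the constrained and penalized Lasso paths coincide. With $\mathrm{soft}_\lambda$ denoting soft thresholding, the rescaled fit at penalty $\lambda/\sqrt r$ satisfies
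$$
k=\tilde k_\lambda\{\xi_r-(\hat\Sigma-I)k\},\qquad\tilde k_\lambda(z)=\mathrm{soft}_\lambda(\sqrt r\beta^0+z)-\sqrt r\beta^0 .
$$
Hence $|k-\tilde k_\lambda(\xi_r)|\le r^{\kappa-1/2}|k|$. For large $r$, the vectors $\tilde k_\lambda(\xi_r)$ and $k_\lambda(\xi_r)$ agree whenever either has norm $O(r^\kappa)$. This proves (b).

Suppose $\beta^0\ne0$. The function $Q(\lambda)=|k_\lambda(\xi)|^2/2$ has derivative
$$
Q'(\lambda)=s_0\lambda-\operatorname{sign}(\beta^0)^{\mathrm T}\xi-\sum_{j:\,\beta_j^0=0}(|\xi_j|-\lambda)_+ .
$$
It is therefore 1-strongly convex, and $\lambda^\circ$ is unique and Lipschitz in $\xi$. So (a) holds with $\chi(\xi)=k_{\lambda^\circ}(\xi)$. With $\mu_r=\mathrm E\chi(\xi)$, the left side of (c) is the expectation of
$$
\delta^{-2}\max_{\lambda\ge0}\{\delta a^{\mathrm T}(k_\lambda-k_{\lambda^\circ})-Q(\lambda)+Q(\lambda^\circ)\}.\tag{15}
$$
The path is $\sqrt p$-Lipschitz in $\lambda$. Thus (15) lies in $[0,p|a|^2/2]$, and its maximizer is within $O(\delta)$ of $\lambda^\circ$.

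The variable $\operatorname{sign}(\beta^0)^{\mathrm T}\xi$ has a density and is independent of the null coordinates. Almost surely, therefore, either $Q'(0)>0$, or $\lambda^\circ>0$ and $\lambda^\circ$ is not a knot of the path. In the first case, (15) vanishes for small $\delta$ and $\nabla\chi=I$. In the second, locally
$$
k_\lambda=\operatorname{diag}(\zeta_j^2)\xi-\lambda\zeta,\qquad\lambda^\circ=\zeta^{\mathrm T}\xi/|\zeta|^2.
$$
Then (15) equals $(a^{\mathrm T}\zeta)^2/(2|\zeta|^2)$ for small $\delta$, and $\nabla\chi=\operatorname{diag}(\zeta_j^2)-\zeta\zeta^{\mathrm T}/|\zeta|^2$. Dominated convergence gives $A$, and Gaussian integration by parts gives $T=\mathrm E\nabla\chi$.

If $\beta^0=0$, both paths contain the origin, so $k^\circ=\chi=0$. Near the origin, $\mathcal L(\xi)$ is a segment whose direction $d$ is uniform on $\{\pm\mathbf e_j\}$. The variable $\delta^{-2}\varphi(\delta a;\mathcal L(\xi))$ lies in $[0,|a|^2/2]$ and equals $(a^{\mathrm T}d)_+^2/2$ for small $\delta$. Its expectation tends to $|a|^2/(4p)$, so $A=I/(2p)$. ∎
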